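# A Sharp Threshold for Optimal Bandwidth Selection in Local Linear Regression with Gaussian Matérn Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Francisco-Fernández and Opsomer corrected generalized cross-validation (GCV) with an estimated spatial covariance, and showed that the criterion is consistent when the correlation range is negligible relative to the bandwidth. We remove this restriction for Gaussian Matérn errors of known smoothness $\nu$, including exponential errors, on designs that fill a cube evenly. Suppose that the range is small relative to the region and large relative to the design spacing. We construct a selector whose loss is within a factor $1+o(1)$ of that of the best bandwidth matrix, up to a small additive remainder. This holds uniformly over trends of smoothness $s$ and size $o(L_*)$, for an explicit $L_*$. On lattices and other separated designs the order of $L_*$ is sharp: at a large multiple of it, no estimator comes within a prescribed factor of the best bandwidth. When $s>\nu+1$, the threshold exceeds by a diverging factor the one that limits methods using no covariance model. In the original short-range, random-design setting, we also obtain an oracle inequality for corrected GCV itself, computed with our covariance estimator.

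**Key words:** local polynomial regression; generalized cross-validation; oracle inequality; Matérn covariance; quadratic variation; minimax lower bound.

## 1. Introduction

A map of a spatial trend depends on the bandwidth used to draw it. Choosing that bandwidth is hard when the errors are correlated, because a patch of high values may be part of the trend or an excursion of the noise. The difficulty is greatest when trend and noise vary over similar distances.

Francisco-Fernández and Opsomer (2003), henceforth FO, select the bandwidth matrix of a local linear fit by a GCV criterion corrected with an estimated parametric correlation. Their Result 1 shows that estimating the parameter $\theta$ changes the criterion by $O_p(\|\hat\theta-\theta\|)$. Together with their other results, this gives consistency of the criterion along a fixed sequence of bandwidths. It does not bound the loss at the selected bandwidth.

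The theory of FO also requires the correlation range to be of smaller order than the bandwidth, whereas in their examples the two are comparable. In their strongly correlated simulation the range is $0.2$ and the optimal bandwidths are $0.17$ and $0.37$. For their lake data the estimated range is $0.85$ and the selected bandwidths are $1.2$ and $1.8$.

In this article we determine how far optimal selection extends into this regime. Let the errors be Gaussian and Matérn, with variance $\sigma^2$, range $1/\alpha$ and known smoothness $\nu$. Let the trend have smoothness $s$ and size $L$. Over one correlation range, its departure from a polynomial can match the noise once $L$ reaches $\sigma\alpha^s$. For the designs and ranges specified in Section 4, we show that the critical size is

$$L_*=\sigma\alpha^s(\alpha\delta_*)^{-(s-\nu-1)_+},\tag{1}$$

where $\delta_*\ll1/\alpha$ depends on the range, the dimension and the design spacing. Thus, if $s>\nu+1$, optimal selection remains possible even when the trend dominates the noise at the scale of the range. This covers exponential errors with a twice differentiable trend, the case emphasized by FO.

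The selector has two steps. We estimate the covariance from local contrasts at distances much shorter than the range, without a pilot fit. We then minimize Mallows' criterion with the correlation correction of FO.

Correcting a selection criterion for correlation goes back to Altman (1990). Methods that avoid a covariance model include leave-out cross-validation (Chu and Marron, 1991; Hall et al., 1995) and kernels that vanish at the origin (De Brabanter et al., 2018). The closest result we know is that of Liu and Kong (2025), who obtain asymptotic optimality of a scalar bandwidth for spatial data with unknown correlation. There the trend and the variance are fixed while the range shrinks, so $L/(\sigma\alpha^s)\to0$. Result 4 below shows that no method of this model-free kind can work uniformly when that ratio is large.

Oracle inequalities for linear smoothers under independent errors are given by Li (1986) and Arlot and Bach (2009), and our concentration argument follows their pattern. Caron et al. (2021) and Caron Parte et al. (2026) treat dependent Gaussian errors, with leading constants above one and theoretical penalties that involve the true covariance. Chang et al. (2014) study the selection of linear geostatistical models. The idea of separating variance from range through the first two terms of an increment variance is due to Anderes (2010), who used it for fields on a grid in dimension above four. Loh (2015) developed quadratic variations for irregular sites. What we add is the order of the largest unknown trend compatible with optimal selection, and a selector that attains it.

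Section 2 describes the model and gives an oracle inequality for any estimate of the covariance parameters. Section 3 constructs our estimate. Section 4 states the threshold, and Section 5 works out the planar exponential case. Proofs are in the Appendix.

## 2. Smoothing Parameter Selection with an Estimated Covariance

### 2.1 *Local Linear Regression for Spatial Data*

We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\Omega=[0,1]^D,\quad i=1,\dots,n,$$

and work conditionally on the locations. A *dyadic scale* is a number $\delta=2^{-j}$, $j\ge0$. The *$\delta$-cubes* are the $\delta^{-D}$ cells of the corresponding partition of $\Omega$. We use the following assumptions.

- **A1.** For a dyadic scale $\delta_n\le1/(200D)$, each $\delta_n$-cube contains between $c_0n\delta_n^D$ and $C_0n\delta_n^D$ locations, where $c_0,C_0>0$ are fixed.

- **A2.** The kernel $K$ is Lipschitz and nonnegative, vanishes outside the unit ball, and is positive on the closed ball of radius $1/2$.

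- **A3.** The errors are centered and jointly Gaussian with covariance matrix $\Sigma=\sigma^2R$, where $R_{ij}=\rho_\nu(\alpha\|X_i-X_j\|)$ and
$$\rho_\nu(x)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u-x^2/(4u)}\,du.\tag{2}$$
Here $\nu>0$ is fixed and known. The parameters $\sigma>0$ and $\alpha\ge1$ are unknown and may vary with $n$.

- **A4.** The trend belongs to the class $\mathcal M(s,L)$, where $s>0$. This means that $\sup_\Omega|m|\le L$ and that, for every dyadic $\delta$,
$$\operatorname{osc}_\delta(m):=\Big\{\delta^D\sum_Q\inf_{\deg p\le\lfloor s\rfloor}\sup_Q|m-p|^2\Big\}^{1/2}\le L\delta^s.$$
The sum is over the $\delta$-cubes and the infimum is over polynomials.

We call the design *separated* if, in addition to A1, $\|X_i-X_j\|\ge c_0\delta_n$ for $i\ne j$. Regular lattices are separated, with $\delta_n\asymp n^{-1/D}$. Independent locations with a density bounded above and away from zero satisfy A1 with probability tending to one, by Chernoff's bound, when $\delta_n$ is a large multiple of $(\log n/n)^{1/D}$.

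The function (2) is the Matérn correlation, and $\rho_{1/2}(x)=e^{-x}$. The quantity in A4 is an averaged modulus of smoothness in the spirit of Sendov and Popov (1988). Up to a constant in $L$, the class contains the Hölder ball of order $s$.

The local linear fit with bandwidth matrix $H$ uses the weights $K\{H^{-1}(X_j-x)\}$ at a point $x$. Write $SY$, with $S=S_H$, for the vector of fitted values, and let $\mu=(m(X_i))_{i\le n}$. The loss and the risk are

$$\mathrm{ASE}(H)=n^{-1}\|SY-\mu\|^2,\qquad \mathrm{MASE}(H)=\mathrm E\,\mathrm{ASE}(H).$$

We search over the set $\mathcal H$ of symmetric matrices with $\lambda_{\min}(H)\ge h_n:=100D\delta_n$. There is no restriction on eccentricity. Infinite eigenvalues are allowed, so $H^{-1}$ ranges over a compact set.

The constants $c,C$ may change from line to line. They depend only on fixed quantities such as $D,\nu,s,K,c_0,C_0$.

### 2.2 *Bandwidth Selection*

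Given estimates $\hat\sigma,\hat\alpha$, let $\hat R$ be the correlation matrix at $\hat\alpha$. The criterion of FO is

$$\mathrm{GCV}_{ce}(H)=\frac{n^{-1}\|Y-SY\|^2}{\{1-n^{-1}\operatorname{tr}(S\hat R)\}^2}.$$

With the true $R$ in place of $\hat R$, its expectation is

$$\sigma^2+\frac{\mathrm{MASE}(H)-\sigma^2T^2}{(1-T)^2},\qquad T=n^{-1}\operatorname{tr}(SR).$$

The quantity $T$ need not be small when the range is comparable to the bandwidth. We therefore apply the same correction in the additive form of Mallows (1973), and let $\hat H$ minimize

$$\mathrm C_{ce}(H)=n^{-1}\|Y-SY\|^2+2n^{-1}\hat\sigma^2\operatorname{tr}(S\hat R)$$

over $\mathcal H$. Define

$$e=\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|+\Big|\frac{\hat\alpha}{\alpha}-1\Big|,\qquad \mathcal R=\sigma^2\max(\alpha^{-1},\delta_n)^D\log n.$$

Put $\Lambda=1$ if $\alpha h_n\le1$, and $\Lambda=n\delta_n^D$ otherwise.

**Result 1.** *Assume A1–A3, and let $\sup|m|\le\sigma n^{a_0}$ for a fixed $a_0$. With probability at least $1-2/n$, the following hold simultaneously for all $\eta\in(0,1]$ and all estimates with $e\le1/2$. For every $H\in\mathcal H$,*

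$$\Big|\mathrm C_{ce}(H)-\frac{\|\varepsilon\|^2}n-\mathrm{ASE}(H)\Big|+|\mathrm{ASE}(H)-\mathrm{MASE}(H)|\le(\eta+C\Lambda e)\,\mathrm{MASE}(H)+\frac{C\mathcal R}\eta.\tag{3}$$

*If also $\Lambda e\le c\eta$, then*

$$\mathrm{ASE}(\hat H)\le(1+\eta)\min_{H\in\mathcal H}\mathrm{ASE}(H)+C\mathcal R/\eta.\tag{4}$$

In contrast with Result 1 of FO, the cost of estimating the covariance is proportional to the risk and is uniform in $H$. No relation between bandwidth and range is required.

## 3. Estimating the Covariance Parameters

Residuals from a pilot fit need not resemble the errors when the range is comparable to the bandwidth. We use local contrasts instead.

Fix an integer $q\ge\lfloor s\rfloor$ with $q>\nu+\max(1,D/2-1)$, and put $k=\binom{q+D}D+1$. Call a $\delta$-cube *full* if it contains $k$ locations at mutual distances at least $\delta/(2k)$. Let $N_\delta$ be the number of full $\delta$-cubes.

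In each full cube, choose $k$ such locations and a unit vector $w$, supported on them, with $\sum_jw_jp(X_j)=0$ for all polynomials of degree at most $q$. Such a vector exists by a dimension count. These choices use only the design.

The spectral density of the errors is

$$f(\omega)=\kappa a(\alpha^2+\|\omega\|^2)^{-\beta},\qquad a=\sigma^2\alpha^{2\nu},\quad\beta=\nu+\frac D2,\quad\kappa=\frac{\Gamma(\beta)}{\pi^{D/2}\Gamma(\nu)}.$$

With $\hat w(\omega)=\sum_jw_j\exp(\mathrm i\,\omega^TX_j)$, define the known numbers

$$b_l(w)=\kappa\int|\hat w(\omega)|^2\|\omega\|^{-2\beta-2l}\,d\omega,\qquad l=0,1,2.$$

Summing over the full $\delta$-cubes, set

$$V_\delta=\frac{\sum(w^TY)^2}{\sum b_0(w)},\qquad B_\delta=\frac{\beta\sum b_1(w)}{\sum b_0(w)}.$$

Without a trend, $\mathrm EV_\delta\approx a(1-\alpha^2B_\delta)$ when $\alpha\delta$ is small. A comparison of two scales therefore identifies $\alpha$.

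Choose a finite set $\mathcal D$ of dyadic scales, a dyadic reference scale $\delta_0\le\delta_1:=\min\mathcal D$, and a tolerance $t\ge1$. Each chosen scale must have a full cube. With $\tau_\delta=t/\min(N_\delta,N_{\delta_0})^{1/2}$, our estimates are

$$\hat\alpha^2=\max\Big\{1,\ \max_{\delta\in\mathcal D}\frac{1-V_\delta/V_{\delta_0}-\tau_\delta}{B_\delta}\Big\},\qquad\hat\sigma^2=\frac{V_{\delta_0}}{\hat\alpha^{2\nu}}.\tag{5}$$

A trend can only increase $\mathrm EV_\delta$. A coarse scale that is contaminated by the trend thus gives too small a value in (5), and the maximum discards it. Maximizing lower confidence bounds in this way is familiar from intersection bounds (Chernozhukov et al., 2013).

**Result 2.** *Assume A3 and A4, with an arbitrary design. Put $\psi_\delta=L^2\delta^{2s-2\nu-D}/(aN_\delta)$ and*

$$E_\delta=(\alpha\delta)^2+\Big(\frac{\delta_0}\delta\Big)^2+\frac{\tau_\delta+\psi_\delta}{(\alpha\delta)^2}+\frac{\psi_{\delta_0}}{(\alpha\delta_1)^2}.$$

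*If $\min_{\mathcal D}E_\delta\le c$, then the estimates (5) satisfy $e\le C\min_{\mathcal D}E_\delta$ with probability at least $1-C|\mathcal D|\exp(-ct^2)$.*

We first apply this in the setting of FO. There, $\alpha\asymp n^{1/D}$ is the scaling under which $n$ times the integrated correlation stays bounded away from zero and infinity.

**Corollary.** *Let the locations be independent with a common density bounded above and away from zero on $\Omega$, and choose $\delta_n\asymp(\log n/n)^{1/D}$ as in Section 2.1. Assume A2–A4 with $m$ and $\sigma$ fixed and $\alpha\asymp n^{1/D}$. Use (5) with $\mathcal D=\{\delta\}$, $\delta\asymp n^{-1/D}/\log n$, $\delta_0\asymp\delta/\log n$ and $t=\log n$. With probability tending to one,*

$$\mathrm{ASE}(\hat H)\le\Big(1+\frac C{\log n}\Big)\min_{H\in\mathcal H}\mathrm{ASE}(H)+\frac{C\log^3n}n.$$

*The same holds for the minimizer of $\mathrm{GCV}_{ce}$ when $\mathcal H$ is replaced by $\mathcal H'=\{H:\lambda_{\min}(H)\ge n^{-1/(D+2)}\}$.*

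The set $\mathcal H'$ eventually contains every bandwidth sequence admitted by FO. Any $s>0$ is allowed, and the remainder is negligible against the usual risk $n^{-4/(D+4)}$.

## 4. The Threshold for Optimal Selection

Let $\alpha_n$ satisfy

$$\alpha_n^D/\log n\to\infty,\qquad\alpha_n\delta_n\to0.\tag{6}$$

Define $L_*(\sigma,\alpha)$ by (1), where

$$\delta_*=\max\{\delta_n,\alpha^{-4/(4-D)}\}\quad(D\le3),\qquad\delta_*=\delta_n\quad(D\ge4).$$

Under (6), $\alpha_n\delta_*\to0$. Consider the parameter sets

$$\Theta_n(M,\lambda)=\big\{(m,\sigma,\alpha):\ \sigma>0,\ \alpha_n\le\alpha\le M\alpha_n,\ m\in\mathcal M\big(s,\lambda L_*(\sigma,\alpha)\big)\big\}.$$

We call $\hat H$ *optimal* on a sequence of such sets if, for each fixed $\eta\in(0,1]$, the probability that

$$\mathrm{ASE}(\hat H)\le(1+\eta)\min_{H\in\mathcal H}\mathrm{ASE}(H)+\frac{C\sigma^2\log n}{\eta\,\alpha^D}\tag{7}$$

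tends to one uniformly over the sets. The remainder in (7) is $o(\sigma^2)$.

The *default tuning* in (5) takes for $\delta_0$ the smallest scale at and above which all cubes are full, for $\mathcal D$ all dyadic scales in $[\delta_0,1]$, and $t=\log\log n$. It uses no knowledge of $\sigma$, $\alpha$ or $L$.

**Result 3.** *Assume A1–A3 and (6).*

*(a) If $M$ is fixed and $\lambda_n\to0$, then $\hat H$ is optimal on $\Theta_n(M,\lambda_n)$ for a tuning of (5) chosen from the sequences $\delta_n,\alpha_n,\lambda_n$.*

*(b) Let $s\ge\nu+1$, $M_n\alpha_n\delta_n\to0$ and $\lambda_n(\log\log n)^{2(s-\nu-1)}\to0$. Then $\hat H$ with the default tuning is optimal on $\Theta_n(M_n,\lambda_n)$.*

*(c) Suppose that the design is separated, or that $s\le\nu+1$, or that $D\le3$ and $\delta_n\le\alpha_n^{-4/(4-D)}$. For every $A\ge1$ there are constants $M,\lambda$ such that every sequence of estimators $\tilde\mu$ satisfies*

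$$\liminf_{n\to\infty}\ \sup_{\Theta_n(M,\lambda)}P\Big\{\frac{\|\tilde\mu-\mu\|^2}n>A\min_{H\in\mathcal H}\mathrm{ASE}(H)+\frac{\sigma^2}{100}\Big\}\ge\frac13.\tag{8}$$

Part (c) applies to all estimators, whether or not they are local linear fits.

In (a) and (b), the ratio $\mathrm{ASE}(\hat H)/\min\mathrm{ASE}$ tends to one in probability whenever the risk-optimal matrix has $\lambda_{\max}(H)^D\log n\to0$. Indeed, (13) below gives $\mathrm{MASE}(H)\ge c\sigma^2\{1+\alpha\lambda_{\max}(H)\}^{-D}$, so the remainders in (3) and (7) are then negligible.

The next result shows that the gain from $\sigma\alpha^s$ to $L_*$ requires the covariance model.

**Result 4.** *Assume A1, A2 and (6), and fix $\nu'\ge s$. Let the errors be centered Gaussian with covariance function*

$$\sigma^2\{(1-\zeta)\rho_\nu(\alpha_n\|x\|)+\zeta\rho_{\nu'}(\alpha_n\|x\|)\}.$$

*For every $A\ge1$ there is a constant $\lambda$ such that (8) holds for every sequence of estimators, the supremum now being over $\sigma>0$, $\zeta\in[0,1]$ and $m\in\mathcal M(s,\lambda\sigma\alpha_n^s)$.*

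These correlations all decay exponentially, and their range is known. Hence any selector meant for general short-range correlation fails on trends of size a large multiple of $\sigma\alpha^s$. When $s>\nu+1$, Result 3(a) goes beyond this order by the diverging factor $(\alpha\delta_*)^{-(s-\nu-1)}$.

## 5. Example

Take exponential errors in the plane and a twice continuously differentiable trend, so that $D=2$, $\nu=1/2$ and $s=2$. We may use $q=2$, which gives contrasts on seven points. Expanding $e^{-\alpha x}$ in $\alpha$ and comparing with (15) below gives

$$b_0(w)=-\sum_{i,j}w_iw_j\|X_i-X_j\|,\qquad\beta b_1(w)=\frac16\sum_{i,j}w_iw_j\|X_i-X_j\|^3.$$

The estimates (5) are thus in closed form. On a lattice, for $\sqrt{\log n}\ll\alpha\ll\sqrt n$,

$$L_*\asymp\sigma\min\big(\alpha^{5/2},\ \alpha^{3/2}n^{1/4}\big),$$

whereas the model-free limit is $\sigma\alpha^2$. For instance, let $\alpha=n^{1/4}$. Optimal selection is possible for $L/\sigma=o(n^{5/8})$ and impossible at a large multiple of $n^{5/8}$. Without the covariance model it is already impossible at a large multiple of $n^{1/2}$.

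## 6. Conclusion

A parametric covariance lets short-distance contrasts determine the noise level at distances where the trend hides it. For Gaussian Matérn errors, this raises the order of the admissible trend size above $\sigma\alpha^s$ exactly when $s>\nu+1$.

Our positive results assume a correctly specified isotropic model, with known $\nu$ and no nugget. We locate the threshold in order and do not determine its constant. For $s>\nu+1$, we have not proved sharpness on unseparated designs with $\delta_*=\delta_n$, nor that the $\log\log n$ factor in Result 3(b) is needed. We have not studied finite-sample performance.

## A. Proofs

Write $r=1/\alpha$. We denote volume by $|V|$, the number of locations in $V$ by $\#V$, and closed balls by $\mathbb B(x,r)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Note that A1 implies $n\delta_n^D\ge1$.

Since $u/2+x^2/(8u)\ge x/2$, formula (2) gives

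$$\rho_\nu(x)+x|\rho_\nu'(x)|\le C\exp(-x/2).\tag{9}$$

Summing over cubes in A1 then gives

$$\sum_j\exp(-\alpha\|X_i-X_j\|/4)\le Cn\max(r,\delta_n)^D,\qquad\|\Sigma\|\le C\sigma^2n\max(r,\delta_n)^D.\tag{10}$$

For a standard normal vector $z$, a square matrix $F$ and $x>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$P\{|z^TFz-\operatorname{tr}F|>C(\|F\|_F\sqrt x+\|F\|x)\}\le2\exp(-x).\tag{11}$$

**Lemma 1.** *Assume A1–A3. For $H\in\mathcal H$, let $W_i=\{x\in\Omega:\|H^{-1}(x-X_i)\|\le1\}$ and $J_i=\sum_j|S_{ij}|\exp(-\alpha\|X_i-X_j\|/4)$. Then:*

*(i) $|S_{ij}|\le C\,1\{X_j\in W_i\}/(n|W_i|)$. The absolute row and column sums of $S$, and hence $\|S\|$, are at most $C$.*

*(ii) $S$ is Lipschitz in $H^{-1}$, with constant at most $n^C$.*

*(iii) $J_i\le C\Lambda(SRS^T)_{ii}$.*

*Proof.* Let $V\subset\Omega$ be convex and contain $\mathbb B(z,2\sqrt D\delta_n)$. By convexity, the $\delta_n$-cubes that meet $z+\frac12(V-z)$ lie in $V$, and those that meet $V$ lie in $z+\frac32(V-z)$. Therefore

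$$cn|V|\le\#V\le Cn|V|.\tag{12}$$

Fix $i$, and put $W=W_i$ and $W'=(W+X_i)/2$. The convex set $W$ contains $\Omega\cap\mathbb B(X_i,h_n)$, which contains a ball of radius $h_n/(2\sqrt D)=50\sqrt D\delta_n$. The weights $K_{ij}=K\{H^{-1}(X_j-X_i)\}$ are at least $c$ for $X_j\in W'$.

(i) Let $p$ be affine, and let $|p|$ attain its maximum $\bar p$ over $W$ at $x$. Since $p(x)=2p\{(x+X_i)/2\}-p(X_i)$, some $z\in W'$ has $|p(z)|\ge\bar p/3$. Then $|p|\ge\bar p/6$ on $z+(W'-z)/12\subset W'$. This set is a copy of $W$ scaled by $1/24$, so (12) applies and

$$\sum_jK_{ij}p(X_j)^2\ge cn|W|\,\bar p^2.$$

Let $p_i$ be the affine function that represents evaluation at $X_i$ for this quadratic form. Then $S_{ij}=K_{ij}p_i(X_j)$ and $\sum_jK_{ij}p_i(X_j)^2=p_i(X_i)\le\bar p_i$. Hence $\bar p_i\le C/(n|W|)$. This proves the entry bound, and (12) bounds the row sums.

If $X_j\in W_i$, then $X_i\in W_j$ and $(W_j+X_i)/2\subset W_i$, so $|W_j|\le2^D|W_i|$. The $j$th absolute column sum is therefore at most $C\#W_j/(n|W_j|)\le C$.

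(ii) In the basis $(1,x-X_i)$, the preceding display shows that the local Gram matrix has smallest eigenvalue at least $ch_n^2\ge cn^{-2}$. Its entries are $Cn$-Lipschitz in $H^{-1}$, and the $K_{ij}$ are $C$-Lipschitz. The claim follows from the weighted least squares formula.

(iii) Let $\phi$ be a smooth probability density supported in the unit ball. The function $\Phi(z)=\sum_jS_{ij}\phi\{\alpha(z-X_j)\}$ is supported in $U=\bigcup_{X_j\in W}\mathbb B(X_j,r)$. Its integral is $r^D$, because $\sum_jS_{ij}=1$. Since $|\hat\phi(\omega)|^2\le C(1+\|\omega\|^2)^{-\beta}$, Plancherel's theorem gives $\int\Phi^2\le Cr^D(SRS^T)_{ii}$. By the Cauchy–Schwarz inequality,

$$(SRS^T)_{ii}\ge cr^D/|U|.\tag{13}$$

If $r<h_n$, then $|U|\le Cn|W|r^D$ by (12), while (i) and (10) give $J_i\le Cn\delta_n^D/(n|W|)$. This proves the claim in that case.

Let $r\ge h_n$. For integers $l\ge1$, (12) and convexity give

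$$\#\{W\cap\mathbb B(X_i,lr)\}\le Cnl^D|W\cap\mathbb B(X_i,r)|.$$

Hence $J_i\le C|W\cap\mathbb B(X_i,r)|/|W|$. Take a maximal $r$-separated set $z_1,\dots,z_N$ in $W'$. The sets $z_l+\frac12\{W\cap\mathbb B(X_i,r)-X_i\}$ lie in $W$ and have disjoint interiors, so $J_i\le C/N$. By maximality, $N$ balls of radius $3r$ cover $U$. Thus (13) gives $(SRS^T)_{ii}\ge c/N$. ■

**Proof of Result 1:** Let $\mathrm C_c$ be the criterion at the true parameters, and put $b=S\mu-\mu$. Then

$$n\mathrm C_c-\|\varepsilon\|^2-n\,\mathrm{ASE}=-2\{\varepsilon^TS\varepsilon-\operatorname{tr}(S\Sigma)\}-2b^T\varepsilon,$$

$$n(\mathrm{ASE}-\mathrm{MASE})=\{\|S\varepsilon\|^2-\operatorname{tr}(S\Sigma S^T)\}+2b^TS\varepsilon,$$

and $n\,\mathrm{MASE}=\|b\|^2+\operatorname{tr}(S\Sigma S^T)$.

Since $\|S\|\le C$, the matrices $\Sigma^{1/2}S\Sigma^{1/2}$ and $\Sigma^{1/2}S^TS\Sigma^{1/2}$ have operator norm at most $C\|\Sigma\|$ and squared Frobenius norm at most $C\|\Sigma\|n\,\mathrm{MASE}$. The two linear terms have variances at most $C\|\Sigma\|n\,\mathrm{MASE}$. Apply (11) and the normal tail bound with $x=C\log n$, and use (10). On any fixed set of $n^{C'}$ matrices $H$, with probability at least $1-1/n$, both right-hand sides divided by $n$ are bounded in absolute value by

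$$C\{(\mathcal R\,\mathrm{MASE})^{1/2}+\mathcal R\}.\tag{14}$$

By Markov's inequality, $\|\varepsilon\|^2\le\sigma^2n^2$ with probability at least $1-1/n$. On that event, Lemma 1(ii) and the bound on $m$ show that $\mathrm C_c$, ASE and MASE are $\sigma^2n^C$-Lipschitz in $H^{-1}$. A net of polynomial size approximates them within $\sigma^2/n\le\mathcal R$. So (14) holds on all of $\mathcal H$, which gives (3) for $\mathrm C_c$.

For $e\le1/2$, (9) and the mean value theorem give

$$|\hat\sigma^2\hat R_{ij}-\sigma^2R_{ij}|\le Ce\sigma^2\exp(-\alpha\|X_i-X_j\|/4).$$

By Lemma 1(iii), $|\mathrm C_{ce}-\mathrm C_c|\le Ce\sigma^2n^{-1}\sum_iJ_i\le C\Lambda e\,\mathrm{MASE}$. This proves (3).

Finally, use (3) with $\eta/20$ in place of $\eta$, and suppose that $C\Lambda e\le\eta/20$. We obtain $\mathrm{MASE}\le\frac{10}9\mathrm{ASE}+C\mathcal R/\eta$, and then

$$|\mathrm C_{ce}-n^{-1}\|\varepsilon\|^2-\mathrm{ASE}|\le(\eta/9)\,\mathrm{ASE}+C\mathcal R/\eta.$$

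Comparing $\hat H$ with a minimizer of ASE proves (4). ■

**Lemma 2.** *Assume A3. Each contrast at scale $\delta$ satisfies $b_l(w)\asymp\delta^{2\nu+2l}$ for $l=0,1,2$, and*

$$b_0-\beta\alpha^2b_1\le\frac{\operatorname{Var}(w^T\varepsilon)}a\le\min\{b_0,\ b_0-\beta\alpha^2b_1+C\alpha^4b_2\}.\tag{15}$$

*The covariance matrix $\Gamma_\delta$ of the $N_\delta$ variables $w^T\varepsilon$ has $\|\Gamma_\delta\|\le Ca\delta^{2\nu}$.*

*Proof.* Taylor's theorem gives $|\hat w(\omega)|\le C\min\{1,(\delta\|\omega\|)^{q+1}\}$. Since $q>\nu+1$, this yields the upper bounds on $b_l$. For the lower bounds, rescale to $\delta=1$. The integral of $|\hat w|^2$ over the unit ball is continuous and positive on the compact set of separated configurations and unit vectors, so it is at least $c$.

Inequality (15) follows on integrating, against $\kappa|\hat w|^2$ and with $y=\|\omega\|^2$, the bounds

$$y^{-\beta}-\beta\alpha^2y^{-\beta-1}\le(y+\alpha^2)^{-\beta}\le\min\{y^{-\beta},\ y^{-\beta}-\beta\alpha^2y^{-\beta-1}+C\alpha^4y^{-\beta-2}\}.$$

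In particular, all entries of $\Gamma_\delta$ are at most $Ca\delta^{2\nu}$ in absolute value.

By (2), the covariance function is $a\Gamma(\nu)^{-1}\int_0^\infty u^{\nu-1}\exp\{-\alpha^2u-\|x\|^2/(4u)\}\,du$. Differentiating under the integral bounds its derivatives of order $2q+2$ by $Ca\|x\|^{2\nu-2q-2}$. A pair of contrasts annihilates every polynomial in $x-y$ of degree at most $2q+1$. So, for non-touching cubes whose centers are $d\delta$ apart, the entry of $\Gamma_\delta$ is at most $Ca\delta^{2\nu}d^{2\nu-2q-2}$ in absolute value. Since $2q+2-2\nu>D$, the absolute row sums are at most $Ca\delta^{2\nu}$. ■

**Proof of Result 2:** At a scale $\delta$, let $Z$ and $v$ be the vectors of contrasts of $\varepsilon$ and of $\mu$. By A4, $\|v\|^2\le kL^2\delta^{2s-D}$. By (11), the normal tail bound and Lemma 2, with probability at least $1-4\exp(-x)$,

$$\big|\|Z\|^2-\operatorname{tr}\Gamma_\delta\big|\le Ca\delta^{2\nu}(\sqrt{N_\delta x}+x),\qquad2|Z^Tv|\le\|v\|^2+Ca\delta^{2\nu}x.$$

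Take $x=ct^2$ with $c$ small, and intersect these events over $\mathcal D\cup\{\delta_0\}$. Lemma 2 gives $\sum b_0(w)\asymp N_\delta\delta^{2\nu}$ and $B_\delta\asymp\delta^2$. Hence, for each $\delta\in\mathcal D$ with $\tau_\delta<1$ and for $d\in\{\delta,\delta_0\}$,

$$1-\alpha^2B_d-\frac{\tau_\delta}4\le\frac{V_d}a\le\min\{1,\ 1-\alpha^2B_d+C(\alpha d)^4\}+\frac{\tau_\delta}4+C\psi_d.\tag{16}$$

Scales with $\tau_\delta\ge1$ contribute a nonpositive term to (5). For the other scales, use (16) and the inequality $(1-y)_+/(1+z)\ge1-y-z$ for $y,z\ge0$. This gives

$$1-V_\delta/V_{\delta_0}-\tau_\delta\le\alpha^2B_\delta+C\psi_{\delta_0}.$$

Since $\alpha\ge1$, it follows that $\hat\alpha^2/\alpha^2\le1+C\psi_{\delta_0}/(\alpha\delta_1)^2$.

Now let $\delta$ minimize $E_\delta$. As $E_\delta\le c$, we have $\tau_\delta<1$, and all the error terms in (16) are small. The opposite inequalities in (16) give

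$$V_\delta/V_{\delta_0}\le1-\alpha^2B_\delta+C\{(\alpha\delta)^4+(\alpha\delta_0)^2+\tau_\delta+\psi_\delta\}.$$

Thus $\hat\alpha^2/\alpha^2\ge1-CE_\delta$. Also $|V_{\delta_0}/a-1|\le CE_\delta$ by (16). Together these bounds give $e\le CE_\delta$. ■

In the next two proofs we use the following fact. A $\delta$-cube contains a row of $k$ subcubes of side $\delta/(2k)$, with gaps of the same length, and it is full if all of them are occupied.

**Proof of the Corollary:** For $d\in\{\delta,\delta_0\}$, the multinomial probability that each of the $k$ subcubes contains exactly one location is at least $c(nd^D)^k$. So $\mathrm EN_d\ge n(\log n)^{-C}$. Moving one location changes $N_d$ by at most one, so $\operatorname{Var}N_d\le n$ by the Efron–Stein inequality.

With probability tending to one, the last two terms of $E_\delta$ are therefore $O(n^{-c})$, and Result 2 gives $e\le C/\log^2n$. Here $\Lambda\asymp\log n$ and $\mathcal R\asymp\log^2n/n$. The first claim is (4) with $\eta=C/\log n$.

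For the second claim, put $\hat T=n^{-1}\operatorname{tr}(S\hat R)$ and $U=n^{-1}\|Y-SY\|^2$. By (9), $|\hat T|\le Cn^{-1}\sum_iJ_i$. On $\mathcal H'$ we have $|W_i|\ge cn^{-D/(D+2)}$, so Lemma 1 and (10) give

$$|\hat T|\le C\min\{\Lambda\,\mathrm{MASE}/\sigma^2,\ n^{-2/(D+2)}\log n\}.$$

By (10), $\|\varepsilon\|^2/n$ has variance $O(\log n/n)$. Since $U=\mathrm C_{ce}-2\hat\sigma^2\hat T$, inequality (3) with $\eta=1$ gives $|U-\hat\sigma^2|\le C(\sigma^2/\log^2n+\mathrm{MASE})$ on $\mathcal H'$, with probability tending to one. Consequently

$$|\mathrm{GCV}_{ce}-\mathrm C_{ce}|\le2|\hat T|\,|U-\hat\sigma^2|+C\hat T^2U\le C\,\mathrm{MASE}/\log n.$$

The last step of the proof of Result 1 now applies to $\mathrm{GCV}_{ce}$. ■

**Proof of Result 3(a) and (b):** For large $n$ we have $\Lambda=1$, $\mathcal R=\sigma^2\alpha^{-D}\log n$, and $\sup|m|\le L_*\le\sigma\delta_n^{-s}\le\sigma n^{s/D}$. By Results 1 and 2, it suffices to show that $\min_{\mathcal D}E_\delta\to0$ uniformly and that $|\mathcal D|\exp(-ct^2)\to0$.

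By A1, every $\delta$-cube is full when $\delta\ge4k\delta_n$. Put $\ell(\delta)=\sigma(\alpha\delta)^{\nu+1}\delta^{-s}$. Then $L_*=\ell(\delta_*)$ if $s\ge\nu+1$, and $L_*=\ell(1/\alpha)$ if $s\le\nu+1$. When all cubes at the scales $\delta$ and $\delta_0$ are full,

$$\frac{\psi_\delta}{(\alpha\delta)^2}=\frac{\lambda_n^2L_*^2}{\ell(\delta)^2},\qquad\frac{\tau_\delta}{(\alpha\delta)^2}=\frac{t\,\delta^{D/2-2}}{\alpha^2}.\tag{17}$$

Below, $u=u_n$ is a power of two that tends to infinity sufficiently slowly.

(a) Take $\mathcal D=\{\delta\}$, $\delta_0=\delta/u$ and $t=\sqrt u$. Choose $\delta\asymp u^2\delta_*$ if $s>\nu+1$, and $\delta\asymp1/(u\alpha)$ otherwise. These choices can be made at $\alpha=\alpha_n$, since $M$ is fixed.

In both cases $\delta_0/\delta_n\to\infty$, $\alpha\delta\to0$ and $\delta_0/\delta\to0$. By (17), the two terms of $E_\delta$ involving $\psi$ are $O(\lambda_n^2u^C)$. If $s>\nu+1$, the term involving $\tau_\delta$ is $O(u^{-1/2})$ for $D\le3$ and $O(t/\alpha^2)$ for $D\ge4$. If $s\le\nu+1$, it is $O(u^C\alpha^{-D/2})$. All these terms tend to zero.

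(b) Here $n^{-1/D}\le\delta_0\le8k\delta_n$. So $|\mathcal D|\le C\log n$ and $|\mathcal D|\exp(-ct^2)\to0$. Put

$$\delta_\dagger=\max\{\delta_n,(t/\alpha^2)^{2/(4-D)}\}\quad(D\le3),\qquad\delta_\dagger=\delta_n\quad(D\ge4).$$

Then $\delta_\dagger\le t^2\delta_*$, and $\alpha\delta_\dagger\to0$ uniformly. Evaluate $E_\delta$ at a dyadic $\delta\asymp u\delta_\dagger$. Its first two terms tend to zero. The term involving $\tau_\delta$ is $O(u^{-1/2}+t/\alpha^2)$. Since $\ell$ is nonincreasing, both terms involving $\psi$ are at most

$$\lambda_n^2L_*^2/\ell(\delta)^2\le C\lambda_n^2(ut^2)^{2(s-\nu-1)}\to0.\qquad■$$

The lower bounds move part of the noise into a random trend. The next lemma checks that this trend lies in the required class. It is a version of the known Besov regularity of Gaussian processes (Ciesielski et al., 1993). Fix an even integer $p>\max(D,D/s)$. For a smooth function $F$ and a dyadic scale $d$, define

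$$\xi_d(F)^p=\sum_{|j|\le\lfloor s\rfloor+2}\int_\Omega\big|d^{|j|}\partial^jF\big|^p.$$

**Lemma 3.** *(i) If $\xi_d(F_d)\le Ld^s$ for every dyadic $d$, then $\sum_dF_d\in\mathcal M(s,CL)$.*

*(ii) Let a centered stationary Gaussian field have spectral density at most $L^2(1+\|\omega\|)^{-2s-D}$. Its continuous version lies in $\mathcal M(s,\lambda L)$ with probability tending to one as $\lambda\to\infty$, uniformly over such densities and over $L$.*

*Proof.* (i) On a $d$-cube $Q$, let $M_Q$ be the supremum of $|d^{|j|}\partial^jF_d|$ over $Q$ and over $|j|\le\lfloor s\rfloor+1$. Since $p>D$, the Sobolev embedding gives $d^D\sum_QM_Q^p\le C\xi_d(F_d)^p$. Use Taylor polynomials when $\delta\le d$ and the zero polynomial when $\delta>d$. With Jensen's inequality, this gives

$$\operatorname{osc}_\delta(F_d)\le CLd^s\min\{(\delta/d)^{\lfloor s\rfloor+1},(\delta/d)^{D/p}\},\qquad\sup|F_d|\le CLd^{s-D/p}.$$

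The functional $\operatorname{osc}_\delta$ is a seminorm, and $D/p<s<\lfloor s\rfloor+1$. Summing the geometric series over $d$ proves (i).

(ii) Split the field into independent smooth fields $F_d$, with frequencies $\|\omega\|\le1$ for $d=1$ and $1/(2d)<\|\omega\|\le1/d$ for $d<1$. Each field $F=d^{|j|}\partial^jF_d/(Ld^s)$ with $|j|\le\lfloor s\rfloor+2$ has variance at most $C$. By Plancherel's theorem, its covariance function $\gamma$ satisfies $\int\gamma^2\le Cd^D$.

As $p$ is even, the Gaussian moment formula gives $|\operatorname{Cov}\{F(x)^p,F(y)^p\}|\le C\gamma(x-y)^2$. So $\{\xi_d(F_d)/(Ld^s)\}^p$ has mean at most $C$ and variance at most $Cd^D$. By Chebyshev's inequality, summed over $d$, all these variables are at most $C+y$ with probability at least $1-C/y^2$. Now apply (i). ■

The following is a finite-sample form of the classical spectral criterion for the equivalence of Gaussian measures (see Stein, 1999, Chapter 4).

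**Lemma 4.** *Let $0\le g\le f$ be a spectral density. Let $P_0$ and $P_1$ be the laws, at finitely many points of $\Omega$, of centered Gaussian fields with spectral densities $f$ and $f-g$. Their total variation distance is at most $C\{\int(g/f)^2\}^{1/2}$.*

*Proof.* We may delete repeated points. Put $v(\omega)=(\exp(\mathrm i\,\omega^TX_j))_j$, so that $\Sigma=\int vv^*f$. Let $\Delta=\int vv^*g$ and $\Pi(\omega,\omega')=v(\omega)^*\Sigma^{-1}v(\omega')$. Then $\int|\Pi(\omega,\omega')|^2f(\omega')\,d\omega'=\Pi(\omega,\omega)$. Applying $2xy\le x^2+y^2$ to the values of $g/f$, we find that $F=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ satisfies

$$\|F\|_F^2=\iint|\Pi(\omega,\omega')|^2g(\omega)g(\omega')\,d\omega\,d\omega'\le\int(g/f)^2(\omega)f(\omega)\Pi(\omega,\omega)\,d\omega.$$

Choose a Schwartz function $\chi$ with $\int\exp(\mathrm i\,z^Tx)\chi(z)\,dz=1$ for $x\in\Omega$. Then $v(\omega)=\int v(\omega+z)\chi(z)\,dz$, and the Cauchy–Schwarz inequality gives

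$$\Pi(\omega,\omega)=\sup_{y\ne0}\frac{|y^*v(\omega)|^2}{y^*\Sigma y}\le\int\frac{|\chi(z)|^2}{f(\omega+z)}\,dz\le\frac C{f(\omega)}.$$

The last step uses $f(\omega)/f(\omega+z)\le C(1+\|z\|)^{2\beta}$, which holds because $\alpha\ge1$.

If $\|F\|_F\le1/2$, the Kullback–Leibler divergence $-\frac12\{\operatorname{tr}F+\log\det(I-F)\}$ is at most $\|F\|_F^2/2$, and Pinsker's inequality applies. Otherwise the claimed bound is trivial. ■

**Proof of Result 3(c):** Put $\alpha=\alpha_n$ and $L_*=L_*(1,\alpha)$. Let $f$ and $\Sigma$ correspond to the parameters $(\sigma,\alpha)=(1,\alpha)$, and let $P_0$ be the law of $Y$ with these parameters and $m=0$.

Let $f'$ be the spectral density for the parameters $(M^{-\nu},M\alpha)$. The two pairs have the same value of $a$, as in Zhang (2004). By the mean value theorem, $g=f-f'$ satisfies

$$0\le g(\omega)\le\frac{C_M\alpha^2f(\omega)}{\alpha^2+\|\omega\|^2}\le C_M'\,\ell\Big(\frac1{\alpha+\|\omega\|}\Big)^2(1+\|\omega\|)^{-2s-D},\tag{18}$$

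where $\ell$ is as in (17), with $\sigma=1$.

*The random trend.* Let $G$ be a centered Gaussian field with spectral density $g$. For a constant $T\ge1$, split it as $G=G_{\rm lo}+G_{\rm hi}$ at the frequency $\|\omega\|=T/\delta_*$. For each $n$, one of the following cases applies.

1. If $s\le\nu+1$, take $m=G$.
2. If $s>\nu+1$, $\delta_*=\delta_n$ and the design is separated, take
$$m(x)=G_{\rm lo}(x)+\sum_jG_{\rm hi}(X_j)\,\phi\{(x-X_j)/\delta_n\}.$$
Here $\phi$ is smooth, $\phi(0)=1$, and $\phi$ is supported in $\mathbb B(0,c_0/3)$.
3. If $s>\nu+1$, $D\le3$ and $\delta_*=\alpha^{-4/(4-D)}$, take $m=G_{\rm lo}$.

By (18), the field $G$ in case 1 and the field $G_{\rm lo}$ in cases 2 and 3 satisfy Lemma 3(ii) with $L=C_{M,T}L_*$. In case 2, the bumps have disjoint supports and

$$\operatorname{Var}G_{\rm hi}(X_j)\le C_M(\alpha\delta_n)^{2\nu+2}=C_ML_*^2\delta_n^{2s}.$$

Their sum $F$ thus has $\mathrm E\,\xi_{\delta_n}(F)^p\le C_M(L_*\delta_n^s)^p$, so Markov's inequality and Lemma 3(i) apply to it. Finally, $L_*(M^{-\nu},M\alpha)\ge c_ML_*$. Hence, given $M$ and $T$, we can choose $\lambda$ so that

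$$P\{(m,M^{-\nu},M\alpha)\in\Theta_n(M,\lambda)\}\ge19/20.\tag{19}$$

*The two laws are close.* Let $P_1$ describe data generated from this random trend and independent errors with spectral density $f'$. In cases 1 and 2, $m(X_j)=G(X_j)$, so $Y$ has the same law under $P_0$ and $P_1$. In case 3, Lemma 4 and (18) bound the squared total variation distance between these laws by

$$C_M\alpha^4\int_{\|\omega\|>T/\delta_*}\|\omega\|^{-4}\,d\omega\le C_M'T^{D-4}.$$

Given $M$, choose $T$ so that the distance is at most $1/20$.

*The best bandwidth does well under both laws.* The choice $H^{-1}=0$ gives an orthogonal projection of rank $D+1$. By (10),

$$\mathrm E_0\min\mathrm{ASE}\le(D+1)\|\Sigma\|/n\to0.$$

Under $P_1$, the vector $\mu$ is the restriction of a stationary field with spectral density at most $f$. So $\mathrm E_1(\mu_i-\mu_j)^2\le2\{1-\rho_\nu(\alpha\|X_i-X_j\|)\}$. Taking $H=h_nI$, and using Lemma 1(i) and $\sum_jS_{ij}=1$, we obtain

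$$\mathrm E_1\min\mathrm{ASE}\le C\{1-\rho_\nu(\alpha h_n)\}+CM^{-2\nu}=CM^{-2\nu}+o(1),$$

where $C$ does not depend on $M$ or $T$. Choose $M$ so large that $M^{-2\nu}\le1/4$ and

$$P_1\{A\min\mathrm{ASE}>1/100\}\le1/20+o(1).\tag{20}$$

The constants are thus chosen in the order $M,T,\lambda$.

Since $\alpha\delta_*\to0$, the mean of $\|\mu\|^2/n$ under $P_1$ is $1-M^{-2\nu}-o(1)$. Its variance is at most $2\|\Sigma\|/n\to0$. Therefore $P_1(\|\mu\|^2/n\ge1/2)\to1$.

*Reduction to testing.* Let $p_n$ be the supremum in (8), and let $\mathcal E=\{\|\tilde\mu\|^2/n\le1/50\}$. Then $P_0(\mathcal E)\ge1-p_n-o(1)$.

By (19) and (20), with $P_1$-probability at least $9/10-p_n-o(1)$ we have both $\|\tilde\mu-\mu\|^2/n\le1/50$ and $\|\mu\|^2/n\ge1/2$. These two inequalities exclude $\mathcal E$. Hence

$$\frac{21}{20}\ge P_0(\mathcal E)+P_1(\mathcal E^c)\ge\frac{19}{10}-2p_n-o(1),$$

and $\liminf p_n\ge17/40>1/3$. ■

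**Proof of Result 4:** Fix a small $\gamma\in(0,1/4]$. Under $P_0$, take $m=0$, $\sigma=1$ and $\zeta=1-\gamma$. Under $P_1$, take $\sigma^2=\gamma$ and $\zeta=0$, and let $m$ be an independent centered Gaussian field with covariance $(1-\gamma)\rho_{\nu'}(\alpha_n\|x\|)$. The two laws of $Y$ coincide.

Because $\nu'\ge s$, the spectral density of $m$ is at most $C\alpha_n^{2s}(1+\|\omega\|)^{-2s-D}$. By Lemma 3(ii), $m\in\mathcal M(s,\lambda\sqrt\gamma\,\alpha_n^s)$ with probability at least $19/20$ when $\lambda$ is large.

The bound (10) holds for both Matérn components. As in the preceding proof, $\mathrm E_0\min\mathrm{ASE}\to0$, $\mathrm E_1\min\mathrm{ASE}\le C\gamma+o(1)$, and $\|\mu\|^2/n\to1-\gamma$ in $P_1$-probability. Choose $\gamma$ so that (20) holds, then choose $\lambda$, and repeat the reduction to testing. ■
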